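# The Budget Is the Width: Exact Channel Sparsity of Budget Muon in Deep Nonlinear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Budget Muon (BMuon) makes the hidden channels of a network share a continuous budget $K$. Its geometry is convex and its allocations may be fractional, yet trained models tolerate pruning down to almost exactly $K$ channels. We prove that the budget acts as an exact cardinality constraint in deep nonlinear networks, including Transformers with GELU blocks, on arbitrary bounded data. Suppose that the polar factor is damped and that $K$ exceeds a threshold independent of the hidden widths and the sample size. Then every local minimizer of the objective that BMuon optimizes under weight decay has at most $K$ nonzero channels. Its global minimizers are precisely the best $K$-channel networks for Muon's objective. Training produces the same sparsity in polynomial time: with momentum and small Gaussian gradient noise, all but $K$ channels of a typical iterate are negligible. Both sparsity statements hold for the undamped oracle wherever the weighted gradient has no small singular value, and some such condition is necessary.

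## 1 Introduction

A deployed Transformer pays for every hidden channel of its MLP blocks, so one would like to prescribe the number of channels that training leaves behind. Sparsity penalties control this number only indirectly, while masks and thresholding impose it by hand.

Assalouh et al. (2026) proposed to control it through the geometry of the optimizer. Their Budget Muon reweights the spectral constraint of Muon (Jordan et al., 2024) by allocations $\mu_j\in[0,1]$, one for each of $N$ channels, with $\sum_j\mu_j=K$. The empirical effect is precise. Their ViT-S/16 with $K\approx0.3N$ retains $74.08\%$ accuracy when $70\%$ of its channels are removed, and $0.23\%$ when $80\%$ are removed. In their ablation, this drop follows $1-K/N$ across budgets.

The existing theory does not predict this. The experiments use allocation exponent $\alpha=1/2$, for which the allocation objective is concave and its maximizers may be fractional. The width theorem of Assalouh et al. concerns minimum-cost linear factorizations under a scarce budget, and the width it gives is the rank of the predictor rather than $K$. They leave the implicit bias of training, especially for nonlinear networks, open. This raises the question: when does a continuous budget of $K$ produce a network of at most $K$ channels?

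We show that it does so whenever $K$ is large enough relative to the input and output dimensions, the smoothness of the loss, and the conditioning of the oracle. The number of available channels and the number of samples play no role.

The closest earlier results are of three kinds. First, Muon and related methods with weight decay approach first-order stationary points of an implicit objective (Chen et al., 2024, 2025; Pethick et al., 2025; Sfyraki and Wang, 2025), and analogous conditions describe their margin bias (Gronich and Vardi, 2026). These conditions do not distinguish sparse minimizers from dense saddles.

Second, factorizing the weights turns weight decay into sparsity penalties (Hoff, 2017; Ziyin and Wang, 2023), and regularized shallow ReLU networks have sparse global minimizers whose size depends on the data (de Dios and Bruna, 2020; Nakhleh and Nowak, 2025). A prescribed cardinality can be enforced by a nonconvex exact penalty (Gotoh et al., 2018). The convex $k$-support norm (Argyriou et al., 2012), which is close to BMuon's geometry, does not enforce it in linear models.

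Third, noise can make networks compressible (Barsbey et al., 2021; Wan et al., 2024), but those results do not give a prescribed channel count.

Our proof rests on one observation. Channels that compete for the last units of budget must be small, and moving budget among a few small channels is a direction of negative curvature of the loss. This exchange resembles pipage rounding (Ageev and Sviridenko, 2004) and the second-order bounds of Chen et al. (2010) for $\ell_p$ penalties. Training is harder because the oracle is discontinuous, so saddle-escape theorems for smooth gradient methods (Pemantle, 1990; Ge et al., 2015) do not apply directly. We show that the jumps of the oracle are themselves exchanges among a few small channels.

**Contributions.**

- In Section 3, we prove that BMuon's objective is an exact relaxation of Muon's objective under the constraint of at most $K$ channels, and we bound the cost of this constraint.
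- In Section 4, we prove that noisy BMuon with momentum reaches this sparsity in polynomial time. We also show that Muon under the same noise need not.

## 2 Budget Muon with Weight Decay

### 2.1 Setup and Preliminaries

**MLP channels.** Block $\ell\le L$ has matrices $W_1^\ell\in\mathbb R^{m_\ell\times d_\ell}$ and $W_2^\ell\in\mathbb R^{p_\ell\times m_\ell}$, with $m_\ell>\max\{d_\ell,p_\ell\}$. Put
$$N=\sum_\ell m_\ell,\qquad d=\sum_\ell(d_\ell+p_\ell).$$
Channel $j\le N$ consists of a row of some $W_1^\ell$ and the matching column of $W_2^\ell$. We store it as a vector $\theta_j\in\mathbb R^d$ that vanishes outside the coordinates of its block, and write $r_j=\|\theta_j\|$. All other trained matrices are collected in $\theta_0$.

The parameter $\theta=(\theta_0,\dots,\theta_N)$ has dimension $D$. Its *width* $w(\theta)$ is the number of nonzero channels. Parameter vectors carry the Euclidean norm, and linear maps carry the operator norm. Let $\mathcal A$ be Muon's unit ball, where every weight matrix has operator norm at most one. On $\mathcal A$ we have $\sum_{j\ge1}r_j^2\le d$.

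We set the weight decay to one. A general decay $\lambda>0$ reduces to this case on replacing the loss $f$ by $\lambda f(\cdot/\lambda)$.

**Losses.** We assume throughout that $f$ is $C^1$ near $\mathcal A$, and is $C^2$ in $\theta_0$ and the nonzero channels. Let $H$ be this Hessian, extended by zeros. For $0<\varrho\le1$, let $\pi$ project onto $\theta_0$ and the channels with $r_j\ge\varrho$, and put $H^\varrho=\pi H\pi$. We assume that on $\mathcal A$ the gradient is bounded by $\Gamma$ and is $\Gamma$-Lipschitz, and that for channels $j\ne k$,
$$\|\nabla_jf\|\le\Gamma r_j,\qquad\|H_{jk}\|\le\Gamma r_jr_k,\tag{1}$$
$$|\langle\theta_j,H_{jj}\theta_j-\nabla_jf\rangle|\le\Gamma r_j^3,\tag{2}$$
$$\big\|\pi\big(\nabla f(\theta+x)-\nabla f(\theta)\big)-H^\varrho x\big\|\le\Gamma\sqrt N\big(\varrho\|x\|+\|x\|^2/\varrho\big).\tag{3}$$
Eq. (2) says that a small channel acts approximately quadratically in its own weights. Eq. (3) is a form of Hessian continuity and is used only for training.

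**Proposition 1 (Admissible networks).** *Consider a finite composition of MLP blocks and smooth layers, such as attention, residual connections and normalization with a positive stabilizer, followed by a smooth loss. Suppose that a channel $(u,v)$ maps its input $z$ to either*

- *$v\,\phi(\langle u,z\rangle)$, where $\phi$ is smooth and $\phi(0)=0$, as for GELU and SiLU; or*
- *the homogeneous smoothed ReLU $\frac v2\big(\langle u,z\rangle+\sqrt{\langle u,z\rangle^2+\tau_0^2\|(u,v)\|^2}\big)$, where $\tau_0>0$.*

*For any data distribution on a fixed compact set, the expected loss satisfies the assumptions above, with $\Gamma$ independent of the hidden widths and of the distribution.*

The proof is given in Appendix D.

### 2.2 The Oracle and Its Objective

For a momentum $M$ and an allocation $\mu$, form the block-diagonal $d\times d$ matrices
$$S(M,\mu)=\operatorname{diag}\big((M_1^\ell)^\top D_{\mu^\ell}M_1^\ell,\ M_2^\ell D_{\mu^\ell}(M_2^\ell)^\top\big)_{\ell\le L},\qquad A=(\delta^2I+S)^{1/2}.$$
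Here $D_{\mu^\ell}=\operatorname{diag}(\mu^\ell)$, and $\delta\in[0,\Gamma]$ is a damping parameter. For an integer budget $K$ and a floor $\varepsilon\ge0$, define
$$\Phi(M,\mu)=\operatorname{tr}(A-\delta I)+\Phi_0(M_0),\qquad h_K(M)=\max\Big\{\Phi(M,\mu):\mu\in[\varepsilon,1]^N,\ \sum_j\mu_j=K\Big\}.$$
The term $\Phi_0$ sums $\operatorname{tr}\big((\delta_0^2I+X^\top X)^{1/2}-\delta_0I\big)$ over the unbudgeted matrices $X$, for a fixed $\delta_0\in(0,\Gamma]$. The function $\Phi$ is convex in $M$ and even in each $M_j$. It is concave and nondecreasing in $\mu$. At an optimal $\mu$ with $A\succ0$, the update direction is
$$\Delta(M)=\nabla_M\Phi(M,\mu)\in\mathcal A,\qquad\Delta_j=\mu_jy_j,\qquad y_j=A^{-1}M_j.\tag{4}$$

For $\delta=0$, this is exactly the BMuon oracle at $\alpha=1/2$. For $\delta>0$, the polar factor is replaced by its continuous regularization $X(X^\top X+\delta^2I)^{-1/2}$ (cf. Mustafi et al., 2026). The case $K=N$ is Muon. Otherwise we assume $1\le K<N$.

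**Regular points.** All optimal allocations give the same matrix $A$, which we denote by $A(M)$ (Lemma 6). For $0<a\le\Gamma$, call $\theta$ *$a$-regular* if $A(\nabla f(\theta))\succeq aI$. When $\delta=0$, this says that all singular values of the weighted gradient matrices are at least $a$. When $\delta>0$, every point is $\delta$-regular.

**Implicit objective.** Take $\varepsilon=0$. As in Chen et al. (2024, 2025), the fixed-point relation $-\theta\in\partial h_K(\nabla f(\theta))$ of the update with weight decay is the stationarity condition of
$$E_K(\theta)=f(\theta)+h_K^*(\theta),$$
where $h_K^*$ is the convex conjugate. For $\delta=0$, the MLP part of $h_K^*$ is the indicator of the unit ball of the BMuon norm $\Omega_{1/2,K}$. Muon's objective is $E_N$. Local minimizers are always understood to have finite value.

## 3 Local Minima and Exact Width

**Theorem 2 (Exact width).** *Let $\delta\ge0$, and let $\theta$ be an $a$-regular local minimizer of $E_K$. Put $K_1=2^{13}d\,(\Gamma/a)^3$. If $K\ge K_1$, then*
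$$w(\theta)\le K.$$
*For every $K$, we have $w(\theta)\le K+K_1$.*

**Corollary 3 (Exact relaxation).** *Let $\delta>0$ and $K\ge2^{13}d\,(\Gamma/\delta)^3$. Consider the problem*
$$\text{minimize }E_N(\theta)\quad\text{subject to }w(\theta)\le K.\tag{5}$$

1. *The objective $E_K$ and problem (5) have the same optimal value and the same global minimizers. Every local minimizer of $E_K$ is a local minimizer of (5). The converse holds at points of width exactly $K$.*
2. *We have $\min E_K-\min E_N\le C/\sqrt K$, with $C$ independent of $N$ and $K$. For the homogeneous channels of Proposition 1, the bound is $C/K$.*
3. *Suppose the network is a single block of homogeneous channels and the loss is convex in its output. Then every local minimizer of $E_K$ either has exactly $K$ channels or minimizes Muon's objective over networks of all widths.*

Proofs are given in Appendix B.

**Interpretation.** The oracle sees a concave allocation problem because it holds the gradient fixed. Under weight decay, however, the weights of a channel follow its allocation, and its gradient follows its weights. A channel that gains budget therefore gains a stronger claim to it. Only the curvature of the loss in the network output and the curvature of the allocation objective oppose this feedback. Both effects are of higher order in the size of the channel, and a large budget forces fractionally allocated channels to be small.

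Part 2 quantifies the tradeoff between quality and compressibility, and $1/K$ is the familiar Maurey–Barron rate (Barron, 1993). Part 1 also shows a limitation of BMuon: every local minimum of (5) with $K$ active channels, however poor, remains a local minimum for arbitrarily large $N$.

## 4 Training Reaches the Budget

We now analyze the iteration
$$M^t=\beta M^{t-1}+(1-\beta)G^t+\sigma\sqrt{1-\beta^2}\,Z^t,\qquad\theta^{t+1}=(1-\eta)\theta^t-\eta\,\Delta(M^t),\tag{6}$$
with $\beta\in[0,1)$ and $M^{-1}=0$. The oracle uses a floor $\varepsilon>0$, as in the algorithm of Assalouh et al. The gradient estimate satisfies $\|G^t\|\le\Gamma$ and $\mathbb E\|G^t-\nabla f(\theta^t)\|^4\le\eta^4$. For the networks of Proposition 1, fresh minibatches of size $O(\Gamma^2/\eta^2)$ suffice. The vector $Z^t$ is standard Gaussian and independent of $G^t$ and the past.

**Theorem 4 (Sparsity in polynomial time).** *There is an absolute constant $c$ with the following property. Let $\delta\ge0$ and $0<a\le\Gamma$, and suppose that*
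$$K\ge(32d\Gamma/a)^3,\qquad0<\varepsilon\le\frac a{4N\Gamma},$$
$$0<\sigma\le\Big(\frac{\varepsilon(1-\beta)\min\{1,a,\delta_0\}}{D(1+\Gamma)}\Big)^{c},\qquad0<\eta\le\sigma^c,\qquad T\ge\eta^{-2}.$$
*Run (6) from any $\theta^0\in\mathcal A$, and draw $t$ uniformly from $\{0,\dots,T-1\}$. With probability at least $1-\varepsilon$, either $\theta^t$ is not $a$-regular or both of the following hold:*

1. *At most $K$ channels of $\theta^t$ have norm at least $\varepsilon$.*
2. *The iterate is nearly stationary for Muon: $\|\theta^t+\nabla h_N(\nabla f(\theta^t))\|\le CN\varepsilon$, where $C$ is polynomial in $d$, $\Gamma$ and $1/a$.*

*In particular, if $\delta>0$ and $a=\delta$, both conclusions hold with probability at least $1-\varepsilon$.*

The proof is given in Appendix C.

**Interpretation.** By Eq. (1), magnitude pruning of such an iterate to $K$ channels changes the loss by at most $\Gamma N\varepsilon^2$, without recovery training. The threshold on $K$ does not depend on $\varepsilon$, so this error can be made arbitrarily small at a fixed budget.

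The next proposition shows that the noise alone does not cause the sparsity, and that regularity cannot be dropped from Theorem 2.

**Proposition 5 (Muon and degenerate gradients).**

1. *Run (6) with $K=N$ and exact gradients. Suppose a block of width $m$ has the identity activation, and the initial law is invariant under orthogonal transformations of its hidden space. At every step, its $k$ largest channels carry an expected fraction at most $\sqrt{3k/m}$ of its squared norm. With homogeneous channels, $E_N$ has a global minimizer in which every nonzero block has full width.*
2. *Let $\delta=0$. For every $K$, there is a GELU regression problem with $d=2$ and $\Gamma=O(1)$ for which every global minimizer of $E_K$ has more than $K$ channels.*

The proof is given in Appendix D.

## 5 Conclusion

A sufficiently large BMuon budget is an exact bound on the width of a deep nonlinear network. This holds at every regular local minimizer and, up to arbitrarily small channels, at typical regular iterates of noisy training.

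Several questions remain open. Our thresholds are worst-case bounds, and they do not certify the budgets used by Assalouh et al. In particular, they do not cover their gated language model, where $K<d$. Theorem 4 uses the exact allocation, large batches and added Gaussian noise. Extending it to the one-step minorization–maximization update with ordinary minibatch noise is a natural next step. Finally, the theorem guarantees sparsity and stationarity, but not that training attains the optimal value in Corollary 3.

## References

- A. Ageev and M. Sviridenko. Pipage rounding. *J. Comb. Optim.*, 2004.
- L. Ambrosio, N. Fusco and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford, 2000.
- A. Argyriou, R. Foygel and N. Srebro. Sparse prediction with the $k$-support norm. arXiv:1204.5043, 2012.
- R. Assalouh, T. Jacobs, R. Burkholz, Y. Ioannou and U. Şimşekli. BMuon: Budgeting Muon's spectral geometry for structured compressibility. arXiv:2610.23571, 2026.
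- A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.
- M. Barsbey et al. Heavy tails in SGD and compressibility of overparametrized neural networks. *NeurIPS*, 2021.
- A. Benveniste, M. Métivier and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.
- Q. Berthet et al. Learning with differentiable perturbed optimizers. *NeurIPS*, 2020.
- J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- L. Chen, B. Liu, K. Liang and Q. Liu. Lion secretly solves constrained optimization: As Lyapunov predicts. *ICLR*, 2024.
- L. Chen, J. Li and Q. Liu. Muon optimizes under spectral norm constraints. arXiv:2506.15054, 2025.
- X. Chen, F. Xu and Y. Ye. Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. *SIAM J. Sci. Comput.*, 2010.
- J. de Dios and J. Bruna. On sparsity in overparametrised shallow ReLU networks. arXiv:2006.10225, 2020.
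- R. Ge, F. Huang, C. Jin and Y. Yuan. Escaping from saddle points. *COLT*, 2015.
- J. Gotoh, A. Takeda and K. Tono. DC formulations and algorithms for sparse optimization problems. *Math. Program.*, 2018.
- E. Gronich and G. Vardi. The implicit bias of Adam and Muon on smooth homogeneous neural networks. arXiv:2602.16340, 2026.
- B. Haeffele and R. Vidal. Global optimality in neural network training. *CVPR*, 2017.
- P. Hoff. Lasso, fractional norm and structured sparse estimation using a Hadamard product parametrization. *Comput. Stat. Data Anal.*, 2017.
- K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. 2024.
- A. Mustafi, S. Mukherjee and B. Sriperumbudur. Move on Muon. arXiv:2605.23871, 2026.
- J. Nakhleh and R. Nowak. Global minimizers of $\ell^p$-regularized objectives yield the sparsest ReLU neural networks. arXiv:2505.21791, 2025.
- R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.*, 1990.
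- T. Pethick et al. Training deep learning models with norm-constrained LMOs. *ICML*, 2025.
- G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.
- M.-E. Sfyraki and J.-K. Wang. Lions and Muons. arXiv:2506.04192, 2025.
- Y. Wan, M. Barsbey, A. Zaidi and U. Şimşekli. Implicit compressibility of overparametrized neural networks trained with heavy-tailed SGD. *ICML*, 2024.
- L. Ziyin and Z. Wang. spred: Solving $L_1$ penalty with SGD. *ICML*, 2023.

---

# Appendix

## A Oracle Geometry

This appendix describes the optimal allocations and proves the negative-curvature estimate behind both theorems.

**Notation and setup.** We assume $\|M\|\le2\Gamma$, so that $\|A\|\le3\Gamma$, and $N\varepsilon\le1/2$. Let $\Pi$ retain the $2L$ diagonal blocks of a $d\times d$ matrix, so that $S=\sum_j\mu_j\Pi(M_jM_j^\top)$. A channel is *free* if $\varepsilon<\mu_j<1$. When $A\succ0$, put
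$$s_j=\partial_{\mu_j}\Phi=\tfrac12\langle y_j,Ay_j\rangle,\qquad\omega^j=\partial_{\mu_j}\nabla_M\Phi .$$
Let $\hat y_j$ be the parameter vector equal to $y_j$ in channel $j$ and zero elsewhere. We write $e_j$ for the standard basis of $\mathbb R^N$.

### A.1 Optimal Allocations

**Lemma 6.** *All optimal allocations give the same matrix $S(M)$, and*
$$\|S(M)-S(M')\|\le\operatorname{poly}(D,\Gamma)\,\|M-M'\|^{1/2}.$$
*Suppose that $A(M)\succeq aI$. Then:*

1. *$\partial h_K(M)=\{\nabla_M\Phi(M,\mu):\mu\text{ optimal}\}$.*
2. *There is a price $\nu\ge0$ such that every optimal $\mu$ has $s_j\le\nu$ when $\mu_j<1$, and $s_j\ge\nu$ when $\mu_j>\varepsilon$. Every free channel satisfies $\|y_j\|^2\le4d\Gamma/(aK)$.*
3. *If $\nu>0$ and $\dim\partial h_K(M)\le1$, every optimal allocation has at most $d^2$ free channels.*

*Proof.* The function $S\mapsto\operatorname{tr}(\delta^2I+S)^{1/2}$ is strongly concave, with modulus $(3\Gamma)^{-3}/4$, on the convex set of attainable matrices. This gives uniqueness. Since $\Phi(\cdot,\mu)$ is $\sqrt D$-Lipschitz, a maximizer for $M'$ is within $2\sqrt D\|M-M'\|$ of optimal for $M$. Strong concavity and Lipschitz continuity of $S(\cdot,\mu)$ then give the Hölder bound.

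Part 1 is Danskin's theorem. No convex hull is needed, because $A$ is constant on the convex set of maximizers, so (4) is affine on that set.

The price is the multiplier of the budget constraint. It satisfies
$$\nu K/2\le\nu(K-N\varepsilon)\le\sum_j\mu_js_j=\tfrac12\operatorname{tr}(A^{-1}S)\le d\Gamma .$$
A free channel has $a\|y_j\|^2\le2s_j=2\nu$, which proves part 2.

The maximizers are cut out of $[\varepsilon,1]^N$ by the budget equation and by $S(M,\mu)=S(M)$. Since $S$ has at least two diagonal blocks, these are at most $\binom d2+2\le d^2-1$ linear equations. If a maximizer has $q$ free channels, the set of maximizers therefore has dimension at least $q-d^2+1$. When $\nu>0$, channels with $y_j=0$ are at the floor, so (4) maps this set injectively into $\partial h_K(M)$. This proves part 3. ∎

### A.2 Exchanging Budget

**Lemma 7.** *If $A\succ0$, then $\|\omega^j-\hat y_j\|\le\|y_j\|^2$ and $-\partial_{\mu_j}^2\Phi\le s_j\|y_j\|^2$.*

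*Proof.* The derivative $\dot A=\partial_{\mu_j}A$ solves $A\dot A+\dot AA=\Pi(M_jM_j^\top)$. Diagonalize each block of $A$, with eigenvalues $\lambda_i$, and let $y^{(i)}$ be the coordinates of $y_j$. Within each block,
$$\dot A_{ik}=\frac{\lambda_i\lambda_k}{\lambda_i+\lambda_k}\,y^{(i)}y^{(k)}.$$
Hence $\|A^{-1}\dot A\|_F\le\|y_j\|^2$. Channel $k$ of $\omega^j-\hat y_j$ equals $-A^{-1}\dot A\,\Delta_k$, and $\sum_{k\ge1}\Pi(\Delta_k\Delta_k^\top)\preceq I$. This gives the first bound. For the second,
$$-\partial_{\mu_j}^2\Phi=\tfrac12\langle y_j,\dot Ay_j\rangle\le\tfrac12\sum_{i,k}\lambda_i(y^{(i)})^2(y^{(k)})^2=s_j\|y_j\|^2.\qquad∎$$

**Lemma 8 (Negative curvature).** *Let $A\succ0$ and $0<a\le\Gamma$, and let $H$ be symmetric with $\|H\|\le\Gamma$. Suppose that a set $J$ of channels satisfies, for $j\ne k$ in $J$,*
$$|J|\,\|y_j\|^2\le\Big(\frac a{32\Gamma}\Big)^2,\qquad\langle y_j,H_{jj}y_j\rangle\le-\frac a2\|y_j\|^2,\qquad\|H_{jk}\|\le4\Gamma\|y_j\|\|y_k\|.\tag{7}$$
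*Let $x^0=\sum_{j\in J}c_j\hat y_j$. Then:*

1. *$\|\sum_jc_j\omega^j-x^0\|\le\frac a{32\Gamma}\|x^0\|$.*
2. *If $\|x-x^0\|\le\frac a{16\Gamma}\|x^0\|$, then $\langle x,Hx\rangle\le-\frac a3\|x^0\|^2\le-\frac a4\|x\|^2$.*
3. *For $i\ne j$ in $J$, we have $-\partial_\tau^2\Phi(M,\mu+\tau(e_i-e_j))|_{\tau=0}\le\frac a{300}\|\hat y_i-\hat y_j\|^2$.*

*Proof.* Cauchy–Schwarz gives $\sum_j|c_j|\|y_j\|^2\le\frac a{32\Gamma}\|x^0\|$. With Lemma 7, this proves part 1.

The same inequality bounds the off-diagonal terms of $\langle x^0,Hx^0\rangle$ by $\frac a{256}\|x^0\|^2$. Therefore
$$\langle x,Hx\rangle\le\Big(-\frac12+\frac1{256}+\frac18+\frac1{256}\Big)a\|x^0\|^2\le-\frac a3\|x^0\|^2.$$
Since $\|x\|\le\frac{17}{16}\|x^0\|$, part 2 follows.

By concavity in $\mu$ and Lemma 7, the quantity in part 3 is at most $2s_i\|y_i\|^2+2s_j\|y_j\|^2$. Finally, $s_j\le\frac32\Gamma\|y_j\|^2\le a/600$ on $J$. ∎

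## B Local Minimizers

Throughout this appendix, $\varepsilon=0$.

### B.1 Proof of Theorem 2

Put $G=\nabla f(\theta)$. First-order optimality gives $-\theta\in\partial h_K(G)$. By Lemma 6, $\theta=-\nabla_M\Phi(G,\mu)$ for an optimal $\mu$, so $\theta_j=-\mu_jy_j$.

Call a channel *marginal* if it is nonzero and free, and $\|y_j\|^2\le2^{-11}(a/\Gamma)^2$. We claim that at most one channel is marginal.

Suppose that $i\ne j$ are marginal. Eq. (2) gives
$$\langle y_j,H_{jj}y_j\rangle\le\frac{\langle\theta_j,G_j\rangle+\Gamma r_j^3}{\mu_j^2}=-\frac{\langle y_j,Ay_j\rangle}{\mu_j}+\Gamma\mu_j\|y_j\|^3\le-\frac{31a}{32}\|y_j\|^2,\tag{8}$$
and likewise for $i$. Together with Eq. (1), this verifies (7) for $J=\{i,j\}$.

For small $|\tau|$, define
$$\mu(\tau)=\mu+\tau(e_i-e_j),\qquad\theta(\tau)=-\nabla_M\Phi(G,\mu(\tau)).$$
Zero channels have zero gradient by Eq. (1), so this smooth curve has constant support. Since $h_K\ge\Phi(\cdot,\mu(\tau))$, taking conjugates gives
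$$h_K^*(\theta(\tau))\le-\langle G,\theta(\tau)\rangle-\Phi(G,\mu(\tau)),$$
with equality at $\tau=0$. Hence
$$E_K(\theta(\tau))-E_K(\theta)\le\big[f(\theta(\tau))-f(\theta)-\langle G,\theta(\tau)-\theta\rangle\big]-\big[\Phi(G,\mu(\tau))-\Phi(G,\mu)\big].$$
The second bracket has no linear term, because $s_i=s_j$. Also $\theta'(0)=-(\omega^i-\omega^j)$. Lemma 8 bounds the right-hand side by
$$\frac{\tau^2}2\Big(-\frac a3+\frac a{300}\Big)\|\hat y_i-\hat y_j\|^2+o(\tau^2).$$
This contradicts local minimality and proves the claim.

At most $K$ channels have $\mu_j=1$, and at most $K-1$ do if some channel is free. Saturated and marginal channels therefore number at most $K$ together. If $K\ge K_1$, Lemma 6 shows that every nonzero free channel is marginal. Thus $w(\theta)\le K$.

For general $K$, a nonzero channel satisfies $r_j=\mu_j\|y_j\|\le\mu_j\Gamma r_j/a$, so $\mu_j\ge a/\Gamma$. Each nonzero free channel that is not marginal therefore has $\mu_j\|y_j\|^2\ge2^{-11}(a/\Gamma)^3$. Since $\sum_j\mu_j\|y_j\|^2=\operatorname{tr}(A^{-2}S)\le d$, there are at most $K_1$ such channels. ∎

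### B.2 Proof of Corollary 3

Since $h_K\le h_N$, we have $E_K\ge E_N$. Equality holds when $w(\theta)\le K$. Indeed, the supremum defining $h_N^*(\theta)$ may be restricted to momenta that vanish on the zero channels of $\theta$, and $h_K=h_N$ on those momenta.

For $\delta>0$, conjugation of the singular values gives
$$h_N^*(\theta)=\delta\operatorname{tr}\big(I-(I-Q)^{1/2}\big)+\Phi_0^*(\theta_0),\qquad Q=\sum_{j\ge1}\Pi(\theta_j\theta_j^\top).\tag{9}$$
The radial derivative of (9) is infinite at the boundary of $\mathcal A$. Local minimizers of (5) are therefore interior and satisfy $\theta=-\nabla h_N(\nabla f(\theta))$. In particular, they satisfy $I-Q\succeq\delta^2I/(2\Gamma^2)$.

**Part 1.** Everything except the converse follows from Theorem 2 and the comparison of $E_K$ with $E_N$.

For the converse, let $\theta$ be a local minimizer of (5) whose set $J$ of nonzero channels has size $K$. For $\theta'$ near $\theta$, let $\theta''$ be obtained by deleting the channels outside $J$. The momentum $M''=\nabla h_N^*(\theta'')$ vanishes on those channels, and its scores $s_j$ on $J$ are bounded away from zero.

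Form $M$ from $M''$ by setting $M_j=c_0\theta_j'/\|\theta_j'\|$ for the nonzero channels $j\notin J$. For a small fixed $c_0>0$, the new scores are below all scores on $J$. The allocation $\mathbf 1_J$ is then optimal, so $h_K(M)=h_N(M'')$. Fenchel's inequality and Eq. (1) give
$$E_K(\theta')\ge E_N(\theta'')+\sum_{j\notin J}\big(c_0\|\theta_j'\|-\Gamma\|\theta_j'\|^2\big)\ge E_K(\theta).$$

**Part 2.** Let $\theta$ minimize $E_N$ subject to $w\le k$, and suppose $w(\theta)=k$. Its smallest nonzero channel has $r_j^2\le d/k$. Let $g(s)$ be the value of $E_N$ after multiplying this channel by $\sqrt s$. Then $g'(1)=0$, and Eqs. (2) and (9) give
$$g''(s)\le\frac{\Gamma r_j^3}{4\sqrt s}+Cr_j^4\qquad(0<s\le1).$$
Thus $g(0)-g(1)=\int_0^1sg''(s)\,ds\le Ck^{-3/2}$. Summing over $k>K$ proves the first bound. For homogeneous channels, Eq. (2) holds with $r_j^4$ in place of $r_j^3$ (Appendix D), so each term is at most $Ck^{-2}$.

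**Part 3.** We use the argument of Haeffele and Vidal (2017). Let $\Xi(\theta_j)$ be the pair consisting of the function computed by channel $j$ and the matrix $\Pi(\theta_j\theta_j^\top)$. The map $\Xi$ is positively $2$-homogeneous. By Eq. (9), $E_N$ is a convex function of $\sum_j\Xi(\theta_j)$.

If $w(\theta)<K$, we may add an arbitrary small channel. The derivative of this convex function is therefore nonnegative on the range of $\Xi$. Rescaling the existing channels shows that it vanishes on each $\Xi(\theta_j)$. Convexity now gives optimality over all widths. ∎

## C Training

Appendix C.1 studies the oracle after averaging over the noise. Appendix C.2 shows that the iterates are usually almost stationary and not unstable. Appendix C.3 shows that almost stationary points with more than $K$ large channels are unstable. Appendix C.4 combines these facts.

**Notation and setup.** We write $h=h_K$. The symbol $C_\star$ denotes a positive quantity bounded by a fixed polynomial in $D,\Gamma,1/a,1/\delta_0,1/\varepsilon$ and $1/(1-\beta)$. The symbol $C_\sigma$ may also depend polynomially on $1/\sigma$. Their values may change between lines.

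Following the perturbed-optimizer view of Berthet et al. (2020), put
$$\bar h_s(G)=\mathbb E\,h(G+sZ),\qquad b(\theta)=-\theta-\nabla\bar h_\sigma(\nabla f(\theta)),\qquad\Lambda=\nabla^2\bar h_\sigma(\nabla f(\theta)).$$
Set $\varrho=\eta^{1/4}$. We call $\theta$ *unstable* if $H^\varrho\not\succeq-2\Lambda^{-1}$.

### C.1 The Averaged Oracle

**Lemma 9.** *For $0<s\le1$ and $1\le k\le3$,*
$$\|\nabla^k\bar h_s\|\le C_\star s^{1-k},\qquad\nabla^2\bar h_s(G)\succeq\frac{s^2}{C_\star(1+\|G\|)^3}\,I.$$

*Proof.* The first bound follows from $\|\nabla h\|\le\sqrt D$ by differentiating the Gaussian kernel.

The distributional Hessian of $h$ is a positive semidefinite measure. It dominates $\nabla_M^2\Phi(M,\mu(M))\,dM$, because $\Phi(\cdot,\mu(M))$ touches $h$ from below at $M$. It therefore suffices to bound this density for each weight matrix.

Let $X$ have full column rank, and let $E^\perp$ be the component of $E$ orthogonal to its column space. Expanding the Gram matrix gives
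$$\|X+tE\|_*=\|X+t(E-E^\perp)\|_*+\tfrac{t^2}2\operatorname{tr}\big((X^\top X)^{-1/2}E^{\perp\top}E^\perp\big)+o(t^2).$$
The first term is convex in $t$, so the second derivative at zero is at least $\|E^\perp\|_F^2/\|X\|$.

Orient a budgeted momentum matrix as $Y\in\mathbb R^{m\times k}$ with $m>k$, and consider a direction $V$. Apply the last bound with $X=[D_\mu^{1/2}Y;\ \delta I]$ and $E=[D_\mu^{1/2}V;\ 0]$. The resulting lower bound is
$$\frac{\varepsilon\,\min_B\|V-YB\|_F^2}{\delta+\|Y\|}.$$

We bound the numerator one column at a time. For a unit vector $v$, let $Y'$ be the projection of $Y$ onto $v^\perp$. For every coefficient vector $x$,
$$\|v-Yx\|\ge\max\{1-\|Y\|\|x\|,\ \sigma_{\min}(Y')\|x\|\}\ge\frac{\sigma_{\min}(Y')}{2\|Y\|}.$$
Under noise $sZ$, a given column of $Y'$ lies within $s/(4k)$ of the span of the others with probability at most $1/(4k)$. So $\sigma_{\min}(Y')\ge s/(4k^{3/2})$ with probability at least $3/4$. Also $\|Z\|\le2\sqrt D$ with probability at least $3/4$. This proves the bound for budgeted matrices.

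For an unbudgeted matrix, the same expansion gives $\delta_0^2\|V\|_F^2/(\delta_0+\|Y\|)^3$ directly. ∎

### C.2 Escape from Unstable Points

Let $\bar{\mathbb E}$ and $\bar{\mathbb P}$ include the uniform choice of $t$.

**Lemma 10.** *Under the hypotheses of Theorem 4,*
$$\bar{\mathbb E}\|b(\theta^t)\|^2\le C_\sigma\eta,\qquad\bar{\mathbb P}(\theta^t\text{ is unstable})\le\varepsilon/2+C_\sigma\eta^{1/4}\log^3(1/\eta).$$

*Proof.* The iterates remain in $\mathcal A$, each step has norm at most $2\eta\sqrt D$, and $\Delta(M^t)=\nabla h(M^t)$ almost surely. Let $\mathcal F_t$ contain the past and $G^t$, but not $Z^t$.

**Removing the momentum.** We use the Poisson-equation method (Benveniste et al., 1990). Put $\sigma_k=\sigma\sqrt{1-\beta^{2k}}$. Write $M^t=\bar M^t+\xi^t$, where
$$\xi^t=\beta\xi^{t-1}+\sigma_1Z^t,\qquad\xi^{-1}=-\nabla f(\theta^0).$$
Then $\bar M^t$ is an $\mathcal F_t$-measurable moving average of gradient estimates. It satisfies $\|\bar M^t\|\le\Gamma$ and $\|\bar M^t-\nabla f(\theta^t)\|_{L^4}\le C_\star\eta$. Define
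$$U(G,\xi)=\sum_{k\ge1}\big[\nabla\bar h_{\sigma_k}(G+\beta^k\xi)-\nabla\bar h_\sigma(G)\big].$$
We have $\nabla\bar h_\sigma(G)=\mathbb E\nabla\bar h_{\sigma_k}(G+\beta^k\sigma Z)$. Lemma 9 therefore bounds $U$ and $\partial_GU$ by $C_\sigma(1+\|\xi\|)$, and $\partial_\xi U$ by $C_\sigma$.

Put $U^t=U(\bar M^t,\xi^{t-1})$ and $V^t=\nabla h(M^t)+U(\bar M^t,\xi^t)$. Since $\sigma_k^2+\beta^{2k}\sigma_1^2=\sigma_{k+1}^2$,
$$\mathbb E[V^t\mid\mathcal F_t]=\nabla\bar h_\sigma(\bar M^t)+U^t.$$
With the martingale differences $\zeta^t=\mathbb E[V^t\mid\mathcal F_t]-V^t$, the iteration becomes
$$\theta^{t+1}-\theta^t=\eta\big(b(\theta^t)+\zeta^t+U^{t+1}-U^t+R^t\big),\tag{10}$$
where
$$R^t=\nabla\bar h_\sigma(\nabla f(\theta^t))-\nabla\bar h_\sigma(\bar M^t)+U(\bar M^t,\xi^t)-U(\bar M^{t+1},\xi^t).$$
The preceding estimates give
$$\|R^t\|_{L^2}\le C_\sigma\eta,\qquad\|U^t\|_{L^2}\le C_\sigma,\qquad\mathbb E[\|\zeta^t\|^4\mid\mathcal F_t]\le C_\sigma .$$

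Let $u$ be an $\mathcal F_t$-measurable unit vector. Gaussian integration by parts gives
$$\mathbb E[\langle u,V^t\rangle\langle u,Z^t\rangle\mid\mathcal F_t]=\sigma_1\sum_{k\ge1}\beta^{k-1}\big\langle u,\nabla^2\bar h_{\sigma_k}(\bar M^t+\beta^k\xi^{t-1})u\big\rangle .$$
All terms are nonnegative. Keeping the first, and using Lemma 9 and Cauchy–Schwarz, we obtain
$$\mathbb E[\langle u,\zeta^t\rangle^2\mid\mathcal F_t]\ge C_\sigma^{-1}(1+\|\xi^{t-1}\|)^{-6}.\tag{11}$$

**Descent.** The function $\tilde h=\bar h_\sigma+\frac12(\|\cdot\|-\Gamma)_+^2$ is even, $C_\sigma$-smooth and $C_\sigma^{-1}$-strongly convex. Hence $\mathcal E(\theta)=f(\theta)+\tilde h^*(-\theta)$ has a gradient that is bounded by $C_\sigma$ and is $C_\sigma$-Lipschitz on $\mathcal A$. With $G=\nabla f(\theta)$ and $\hat G=\nabla\tilde h^*(-\theta)$, cocoercivity gives
$$\langle\nabla\mathcal E,b\rangle=-\big\langle G-\hat G,\nabla\tilde h(G)-\nabla\tilde h(\hat G)\big\rangle\le-\|b\|^2/C_\sigma .$$
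Expand $\mathcal E$ along (10), take expectations, and sum the terms $U^{t+1}-U^t$ by parts. This yields
$$\eta\sum_{t<T}\mathbb E\|b(\theta^t)\|^2\le C_\sigma(1+\eta^2T),$$
which proves the first claim.

Let $n=\lceil2\eta^{-1}\log(1/\eta)\rceil\le T$. Apply the last bound with horizon $2T$ and sum (10). For every $s\le n$,
$$\bar{\mathbb E}\|\theta^{t+s}-\theta^t\|^2\le C_\sigma\eta\log^2(1/\eta).\tag{12}$$

**Linearization.** Suppose that $\theta$ is unstable. The matrix $H^\varrho\Lambda$ is similar to $\Lambda^{1/2}H^\varrho\Lambda^{1/2}$. We can therefore choose, measurably in $\theta$, a unit vector $u$ with
$$H^\varrho\Lambda u=-(1+\kappa)u,\qquad1\le\kappa\le C_\sigma .$$
In particular, $u=\pi u$.

Since $\bar h_\sigma$ is even in each channel, its off-diagonal Hessian blocks in row $j$ vanish when $G_j=0$. By Eq. (1) and Lemma 9, it follows that $\|(I-\pi)\Lambda u\|\le C_\sigma\varrho$. Taylor's formula and Eq. (3) now give
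$$\big|\langle u,b(\theta+x)-b(\theta)\rangle-\kappa\langle u,x\rangle\big|\le C_\sigma\big(\varrho\|x\|+\|x\|^2/\varrho\big).\tag{13}$$

**Amplification of the noise.** Choose $R_0=C_\star$ so that $\mathbb P(\|\xi^{t-1}\|>R_0)\le\varepsilon/2$ for all $t$. Let $\mathcal B$ be the event that $\theta^t$ is unstable and $\|\xi^{t-1}\|\le R_0$. On $\mathcal B$, take $u$ and $\kappa$ at $\theta^t$, and put
$$z_s=\langle u,b(\theta^t)\rangle+\kappa\langle u,\theta^{t+s}-\theta^t-\eta U^{t+s}\rangle .$$
By Eqs. (10), (12) and (13),
$$z_{s+1}=(1+\eta\kappa)z_s+\eta\kappa\big(\langle u,\zeta^{t+s}\rangle+\epsilon_s\big),\qquad\bar{\mathbb E}[\mathbf 1_{\mathcal B}|\epsilon_s|]\le C_\sigma\eta^{3/4}\log^2(1/\eta).$$
Let $q_s=\eta\kappa(1+\eta\kappa)^{-s-1}$ and $X=\sum_{s<n}q_s\langle u,\zeta^{t+s}\rangle$. Solving the recursion gives
$$z_0+X=(1+\eta\kappa)^{-n}z_n-\sum_{s<n}q_s\epsilon_s .$$
Since $(1+\eta\kappa)^{-n}\le\eta$ and $\bar{\mathbb E}[\mathbf 1_{\mathcal B}|z_n|]\le C_\sigma$, we conclude that
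$$\bar{\mathbb E}[\mathbf 1_{\mathcal B}|z_0+X|]\le C_\sigma\eta^{3/4}\log^3(1/\eta).\tag{14}$$

For a lower bound, condition on $t$ and $\mathcal F_t$, on the event $\mathcal B$. Then $z_0$ is fixed, $X$ is centered, and $\eta/6\le\sum_sq_s^2\le\eta\kappa$. The conditional mean of $\|\xi^{t+s-1}\|$ is at most $C_\star$, so Eq. (11) and Jensen's inequality give $\mathbb EX^2\ge\eta/C_\sigma$. Burkholder's inequality gives $\mathbb EX^4\le C_\sigma\eta^2$. Therefore
$$\mathbb E|z_0+X|\ge\tfrac12\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{2(\mathbb EX^4)^{1/2}}\ge\frac{\sqrt\eta}{C_\sigma}.$$
Comparison with (14) proves the second claim. ∎

### C.3 Excess Width Is Unstable

For the rest of Appendix C, we rename the parameter $a$ of Theorem 4 as $2a$. Thus $K\ge(16d\Gamma/a)^3$ and $\varepsilon\le a/(2N\Gamma)$. We write $o(1)$ for a quantity bounded by $C_\star\sigma^{1/4}$. By taking $c$ large, each such quantity is made smaller than the inverse-polynomial quantities it is compared with, and $\varrho\le\sigma$.

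Fix a $2a$-regular $\theta\in\mathcal A$ with $\|b(\theta)\|\le\sigma$, and put $G=\nabla f(\theta)$. Let $\mathcal U$ be the open ball of radius $\sqrt\sigma$ about $G$. Then $\mathbb P(G+\sigma Z\notin\mathcal U)\le D\sigma$. By Lemma 6, every $M\in\mathcal U$ satisfies
$$A(M)\succeq aI,\qquad y_j(M)=y_j(G)+o(1).$$
Let $\mu(M)$ be the optimal allocation of least norm, and put $\bar\mu=\mathbb E\,\mu(G+\sigma Z)$. Averaging (4) gives
$$\theta_j=-\bar\mu_j\,y_j(G)+o(1).\tag{15}$$

**Lemma 11.** *If more than $K$ channels of such a point have norm at least $\varepsilon$, then it is unstable.*

*Proof.* Write $H=H^\varrho$, and suppose for a contradiction that $H\succeq-2\Lambda^{-1}$. Let $\mathcal I$ be a set of $K+1$ channels with $r_j\ge\varepsilon$.

**Step 1: Lemma 8 applies throughout $\mathcal U$.** Fix $M\in\mathcal U$ and any optimal allocation. By Eq. (15), $\|y_j\|\ge\varepsilon/2$ on $\mathcal I$. Some channel in $\mathcal I$ has $\mu_j<1$, so $\nu\ge a\varepsilon^2/8$. Every free channel has $s_j=\nu$, and hence $\|y_j\|\ge1/C_\star$.

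Eq. (1) gives $r_j\ge2a\|y_j(G)\|/\Gamma$. With Eq. (15), it follows that every channel that is free or lies in $\mathcal I$ satisfies
$$r_j\ge\varrho,\qquad\bar\mu_j\ge a/\Gamma,\qquad r_j\le2\|y_j\|.\tag{16}$$

Let $J$ be any set of at most $d^2$ free channels. Lemma 6 and the bound on $K$ give the first condition in (7). By Eq. (15), computation (8) holds with $\bar\mu_j$ in place of $\mu_j$ and an additional error $o(1)$, which gives the second. Eqs. (1) and (16) give the third.

**Step 2: The sensitive directions of the oracle have negative curvature.** Let $\mathfrak m$ be the distributional Hessian of $h$. We use two standard facts.

- The maps $h$ and $\mu(\cdot)$ are semialgebraic. So $\mathcal U$ is a finite disjoint union of smooth manifolds, on each of which these maps are smooth and the set of free channels is constant (Bochnak et al., 1998, Chapter 9).
- The gradient $\nabla h$ has locally bounded variation. So $\mathfrak m$ vanishes on manifolds of codimension at least two. On a hypersurface with unit normal $\mathbf n$, it has surface density $(\nabla h^+-\nabla h^-)\mathbf n^\top$, where $\nabla h^\pm$ are the one-sided traces (Ambrosio et al., 2000, Lemma 3.76 and Theorem 3.77).

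On an open piece, $h$ is differentiable, so at most $d^2$ channels are free by Lemma 6. Differentiating (4) gives
$$\nabla^2h-\nabla_M^2\Phi=\sum_{j\text{ free}}\omega^j(\nabla\mu_j)^\top .$$
This matrix is positive semidefinite, because $\Phi(\cdot,\mu(M))$ touches $h$ from below. Its range lies in the span of the free $\omega^j$.

On a hypersurface piece, smoothness of the restriction of $h$ fixes the tangential part of every subgradient. Hence $\dim\partial h\le1$. The traces $\nabla h^\pm$ are subgradients, so they come from optimal allocations $\mu^\pm$, and
$$\nabla h^+-\nabla h^-=\sum_j(\mu_j^+-\mu_j^-)\hat y_j .$$
Every channel that contributes to this sum is free for the optimal allocation $(\mu^++\mu^-)/2$. By Lemma 6, there are at most $d^2$ of them.

In both cases, Lemma 8 gives $\langle x,Hx\rangle\le-\frac a4\|x\|^2$ on the range of the density. Thus, on $\mathcal U$,
$$\mathfrak m=\nabla_M^2\Phi\,dM+\mathfrak r,\qquad\mathfrak r\succeq0,\qquad\operatorname{tr}(H\mathfrak r)\le-\tfrac a4\operatorname{tr}\mathfrak r.\tag{17}$$
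Moreover, concavity of the trace square root gives $\|\nabla_M^2\Phi\|\le\max\{1/a,1/\delta_0\}$ on $\mathcal U$.

**Step 3: The allocation concentrates.** Let $\gamma_s$ be the density of $G+sZ$, so that $\Lambda=\int\gamma_\sigma\,d\mathfrak m$. Outside $\mathcal U$, we have $\gamma_\sigma\le2^De^{-3/(8\sigma)}\gamma_{2\sigma}$. By Lemma 9, this region contributes at most $1$ to $\operatorname{tr}\Lambda$. Our assumption on $H$ and Eq. (17) now give
$$-2D\le\operatorname{tr}(H\Lambda)\le C_\star-\tfrac a4\operatorname{tr}\Lambda .$$
Hence $\operatorname{tr}\Lambda\le C_\star$, with no dependence on $\sigma$.

The Gaussian $L^1$ Poincaré inequality (Pisier, 1986) states that
$$\int|g-\mathbb Eg|\,\gamma_\sigma\,dM\le\sqrt{\pi/2}\;\sigma\int\gamma_\sigma\,d|Dg|.$$
It extends to bounded functions of locally bounded variation by smoothing. Apply it to each coordinate $g$ of $\nabla h$, for which $|Dg|\le\operatorname{tr}\mathfrak m$. This gives $\mathbb E\|\nabla h-\mathbb E\nabla h\|\le C_\star\sigma$. By (4), it follows that
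$$\mathbb E|\mu_j(G+\sigma Z)-\bar\mu_j|=o(1)\qquad(j\in\mathcal I).\tag{18}$$

**Step 4: Two channels can exchange budget.** We have $\sum_{j\in\mathcal I}(1-\bar\mu_j)\ge1$, and each term is at most $1-a/\Gamma$ by (16). So there are two channels $i\ne j$ in $\mathcal I$ with
$$2\varepsilon\le a/\Gamma\le\bar\mu_i,\bar\mu_j\le1-a/(K\Gamma).$$
Let $\mathcal V$ be the set of $M$ in open pieces of $\mathcal U$ at which both are free. By (18), $\mathbb P(G+\sigma Z\in\mathcal V)\ge1/2$.

Fix $M^*\in\mathcal V$, and put
$$x^0=\hat y_i(M^*)-\hat y_j(M^*),\qquad\bar x=\mathbb E[\omega^i-\omega^j\mid\mathcal V].$$
By Lemma 8, $\|\bar x-x^0\|\le\frac a{32\Gamma}\|x^0\|+o(1)\le\frac a{16\Gamma}\|x^0\|$. Therefore
$$\langle\bar x,H\bar x\rangle\le-\tfrac a3\|x^0\|^2.\tag{19}$$

For $M\in\mathcal V$, any direction $g$ and small $|\tau|$,
$$h(M+\tau g)\ge\Phi\big(M+\tau g,\ \mu(M)+\tau(e_i-e_j)\big),$$
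with equality at $\tau=0$. Comparing second derivatives and using part 3 of Lemma 8 gives
$$\langle g,\nabla^2h(M)g\rangle\ge2\langle\omega^i-\omega^j,g\rangle-\tfrac a{200}\|x^0\|^2.$$
Since $\mathfrak m\succeq0$, averaging over $\mathcal V$ yields
$$\langle g,\Lambda g\rangle\ge\langle\bar x,g\rangle-\tfrac a{400}\|x^0\|^2.$$
Taking $g=\Lambda^{-1}\bar x/2$ gives $\langle\bar x,\Lambda^{-1}\bar x\rangle\le\frac a{100}\|x^0\|^2$. Our assumption on $H$ then implies $\langle\bar x,H\bar x\rangle\ge-\frac a{50}\|x^0\|^2$. This contradicts (19). ∎

### C.4 Proof of Theorem 4

For $c$ large enough, Lemma 10 and Markov's inequality show that, with probability at least $1-\varepsilon$, the point $\theta=\theta^t$ satisfies $\|b(\theta)\|\le\sigma$ and is not unstable. If it is regular, Lemma 11 gives conclusion 1.

For conclusion 2, at least $N-K$ channels have $r_j<\varepsilon$. By Eq. (1), their scores are at most $2\Gamma^2\varepsilon^2/a$ throughout $\mathcal U$. For a suitable $C$, a channel with $\|G_j\|\ge C\varepsilon$ has a larger score than all of them. If such a channel has $\mu_j<1$, then all these small channels are at the floor, and the budget equation forces $\mu_j\ge1-N\varepsilon$.

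Thus every channel satisfies either $\|G_j\|\le C\varepsilon$ or $\mu_j\ge1-N\varepsilon$ throughout $\mathcal U$. After enlarging $C$, it follows that
$$\|A(G)-A(G,\mathbf 1)\|\le CN\varepsilon,\qquad\big\|\big((1-\bar\mu_j)G_j\big)_j\big\|\le CN\varepsilon .$$
Substitute these bounds into (15). Since also $\theta_0=-\nabla\Phi_0(G_0)+o(1)$, conclusion 2 follows. ∎

## D Networks and Examples

### D.1 Proof of Proposition 1

Regard channel $j$ as a map $\psi_j$ from its weights into the $C^4$ functions on a fixed ball of inputs. For $0<r_j\le2$ and $0\le k\le3$,
$$\|D^k\psi_j\|\le Cr_j^{2-k},\qquad\|D^2\psi_j[\theta_j,\theta_j]-D\psi_j[\theta_j]\|\le Cr_j^3.\tag{20}$$
For smooth activations, this follows from Taylor's formula, since $\psi_j(0)=0$ and $D\psi_j(0)=0$. For the smoothed ReLU, it follows from $2$-homogeneity and smoothness on the unit sphere. In that case the last expression vanishes by Euler's identity.

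Since $\sum_jr_j^2\le d$, each block is bounded in $C^4$ on any fixed ball, independently of its width. By induction over the layers, its inputs lie in a ball whose radius is also independent of the widths. Put $\psi_0(\theta_0)=\theta_0$ and $\Psi=\sum_{j\ge0}\psi_j$, taking values in the product of the corresponding spaces. Then $f=\mathcal L(\Psi)$. By the chain rule, the first three derivatives of $\mathcal L$ are bounded on a convex set containing $\Psi(\mathcal A)$, uniformly in the widths and the distribution.

By (20) and Cauchy–Schwarz, $D\Psi$ is uniformly bounded and Lipschitz. Moreover,
$$\nabla_jf=D\psi_j^*\mathcal L',\qquad H_{jk}=D\psi_j^*\,\mathcal L''D\psi_k+\mathbf 1_{j=k}\,\mathcal L'\circ D^2\psi_j .$$
These formulas give the gradient bounds and Eqs. (1)–(2). In the homogeneous case, only the term involving $\mathcal L''$ contributes to (2), and it is $O(r_j^4)$.

For Eq. (3), suppose $r_j\ge\varrho$. The error in linearizing $D\psi_j$ is at most $C\|x_j\|^2/\varrho$. This follows from the third-derivative bound if $\|x_j\|\le r_j/2$, and from Lipschitz continuity otherwise. The error in linearizing $\mathcal L'(\Psi)$ is $O(\|x\|^2)$. Finally, $\|D\Psi\,(I-\pi)x\|\le C\varrho\sqrt N\|x\|$. The product rule now gives Eq. (3). ∎

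### D.2 Proof of Proposition 5

**Part 1.** The loss, the noise and Muon's update all respect the map $(W_1,W_2)\mapsto(OW_1,W_2O^\top)$ for orthogonal $O$. The law of every iterate is therefore invariant under it.

Let $\rho_j$ be the fraction of the block's squared norm in channel $j$. A coordinate of a uniform unit vector in $\mathbb R^m$ has fourth moment at most $3/m^2$, so Minkowski's inequality gives $\mathbb E\rho_j^2\le3/m^2$. The $k$ largest fractions sum to at most $(k\sum_j\rho_j^2)^{1/2}$, whose mean is at most $\sqrt{3k/m}$.

For homogeneous channels, replacing a channel $\theta_j$ and $q-1$ zero channels of its block by $q$ copies of $\theta_j/\sqrt q$ changes neither the network nor the singular values of its matrices. It therefore preserves $E_N$. Apply this to any global minimizer.

**Part 2.** Take one block with scalar input and output, squared loss, inputs uniform on $[-1,1]$, and $N=2K+1$. GELU is analytic and not a polynomial. The functions $z\mapsto\phi(u_jz)$ are therefore linearly independent for distinct small $u_j>0$.

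Varying small output weights gives an open subset of an $N$-dimensional function space, and all these networks lie in the unit ball of $\Omega_{1/2,K}$. Networks with at most $K$ channels depend smoothly on $2K<N$ parameters, so their orthogonal projections onto this space form a null set. Choose the target in the open set and outside the null set.

Then $\min E_K=0$, and no network with at most $K$ channels attains this value. The target is bounded by an absolute constant, so Proposition 1 gives $\Gamma=O(1)$. ∎
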